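# Independence concepts in possibility theory: a common undecidability theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence in possibility theory is usually defined by comparing two conditional distributions, and the resulting concept is then tested against the graphoid axioms. We ask whether such a list of axioms can be completed. For variables with finite domains of arbitrary size and Hisdal conditioning, we prove that it cannot, whenever the comparison criterion is reflexive and keeps fully possible values fully possible: the valid inference rules are not recursively enumerable. The same holds for default conditioning, for Fonck's symmetric independence, for comparisons on a coarsened scale with at least two levels, and for non-degenerate extended non-interactivity based on an equivalence compatible with marginalization and minimum. A single reduction, with at most 13 variables in each statement, serves for all these concepts. As an application, any effective calculus that is sound for one of them misses infinitely many rules that are valid for all of them.

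## 1. Introduction

A reasoning system is normally supplied with only a few independence statements, and has to infer the others. Inference rules such as the graphoid axioms [12] serve this purpose. One needs to know that the rules are sound, and one would also like them to be complete.

In possibility theory, soundness has been examined in detail. Fonck [5] showed that a symmetric concept based on conditioning is a graphoid. De Campos and Huete [4] introduced five definitions, H1–H5, built on Hisdal conditioning [8] and on equality, inclusion and similarity operators, and determined which graphoid axioms they satisfy. Further concepts were analysed in this way by Vejnarová [16] and by Ben Amor and coauthors [2,3].

Negative results on completeness are known in other settings. Probabilistic independence has no finite characterization [14], and its implication problem is undecidable [9,10]. Herrmann [7] proved that implication between embedded multivalued dependencies is undecidable, also over finite relations; see [6] for a common treatment of these settings. Herrmann's theorem is the closest earlier result. It settles the case of H2, which holds exactly when every α-cut satisfies the corresponding dependency. It does not carry over to the other definitions, since changing the concept changes both the premises and the conclusion of a rule. For instance, Intersection is valid for H1 but not for H2, and the opposite is true of Symmetry. To our knowledge, decidability has not been settled for H1, H3, Fonck's concept, or H4 with the similarity operators proposed in [4].

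Our approach is to treat the concepts simultaneously. From a two-counter machine we compute one rule. If the machine runs forever, the rule is valid for every concept that satisfies three elementary conditions. If it halts, a single two-valued distribution refutes the rule for all of them. Thus the soundness results of [4] cannot be turned into completeness results by adding any effective list of axioms, for any of the concepts specified in Corollary 1. The only undecidability result that we use is Minsky's theorem [11].

Section 2 fixes the notation, and Section 3 states the three conditions. Section 4 relates them to the definitions of [4]. Section 5 contains the reduction and its application to axiomatizations, and Section 6 discusses the scope of the result.

## 2. Possibility measures and relations

Every variable has a finite non-empty domain. For a set $X$ of variables, $D_X$ is the product of their domains and $x$ denotes an element of $D_X$. Juxtaposition denotes both the union of sets of variables and the concatenation of values.

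A *possibility distribution* on a finite set $V$ of variables is a map $\pi:D_V\to[0,1]$ with maximum 1. The marginal $\pi(x)$ is obtained by maximizing over the variables outside $X$; the marginal on the empty set is 1. Hisdal conditioning is given by

$$\pi_h(x\mid z)=\begin{cases}\pi(xz)&\text{if }\pi(xz)<\pi(z),\\ 1&\text{if }\pi(xz)=\pi(z).\end{cases}\tag{1}$$

A *statement* is a triple $(X|Z|Y)$ of pairwise disjoint sets of variables. A *relation* is a set $R\subseteq D_V$. An assignment to some of the variables *occurs* in $R$ if it extends to an element of $R$.

**Definition 1.** A relation *satisfies* $(X|Z|Y)$ if $xyz$ occurs whenever $xz$ and $yz$ occur. The side $X$ is *free at $z$* if, for each $y$, the occurrence of $xyz$ does not depend on $x$; likewise for $Y$. The relation *strongly satisfies* $(X|Z|Y)$ if at each $z$ at least one side is free.

The first notion is that of an embedded multivalued dependency. In the second, the free side may change with $z$.

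## 3. Conditional independence: concepts and rules

**Definition 2.** An *independence concept* $I$ assigns a set of statements to each possibility distribution. We write $I(X|Z|Y)$ when $(X|Z|Y)$ belongs to this set. A *rule* consists of finitely many statements, its premises, and one more statement, its conclusion. It is *valid for $I$* if, for all finite domains of its variables, every distribution that satisfies the premises in the sense of $I$ also satisfies the conclusion. The *implication problem* is to decide whether a given rule is valid.

As in [4], A1–A6 denote Trivial Independence, Symmetry, Decomposition, Weak Union, Contraction and Intersection.

Two concepts will serve as bounds. Fonck's concept $I_F(X|Z|Y)$ requires $\pi_h(x|yz)=\pi_h(x|z)$ and $\pi_h(y|xz)=\pi_h(y|z)$ for all $x,y,z$. By [5, Property 7], this is equivalent to

$$\pi(xyz)=\pi(xz)\wedge\pi(yz)\quad\text{and}\quad\pi(z)=\pi(xz)\vee\pi(yz)\qquad\forall x,y,z.$$

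For fixed $z$, the second equality says that $\pi(xz)=\pi(z)$ for all $x$, or $\pi(yz)=\pi(z)$ for all $y$. Hence $I_F(X|Z|Y)$ holds if and only if, for each $z$, the function $\pi(xyz)$ does not depend on $x$ or does not depend on $y$. In particular, if $\pi$ equals 1 on a relation $R$ and a constant $\lambda<1$ elsewhere, then $I_F$ is strong satisfaction in $R$.

The weak concept $I_W$ only asks that fully possible values remain so:

$$I_W(X|Z|Y)\iff\big[\pi(xz)=\pi(z)\Rightarrow\pi(xyz)=\pi(yz)\big]\quad\forall x,y,z.\tag{2}$$

**Definition 3** (*Admissibility*). A concept $I$ is *admissible* if the following conditions hold for every distribution.

- **C1.** $I_F(X|Z|Y)$ implies $I(X|Z|Y)$.
- **C2.** $I(X|Z|Y)$ implies $I_W(X|Z|Y)$.
- **C3.** If $I(X|Z|Y)$ holds, and some $z^*$ satisfies $\pi(xyz^*)=\pi(xy)$ for all $x,y$, then $I(X|\emptyset|Y)$ holds.

**Example 1.** The rule with premises $(X|Z|Y)$, $(Z|\emptyset|XY)$ and conclusion $(X|\emptyset|Y)$ is valid for every admissible concept. Indeed, by C2 and the second premise, any $z^*$ with $\pi(z^*)=1$ can be used in C3.

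This rule does not follow from A1 and A3–A6. Those axioms never change the first component of a statement, so the conclusion would follow from $(X|Z|Y)$ alone. But they are sound for $I_F$, and the indicator of $X\le Z\le Y$ on three binary variables satisfies $I_F(X|Z|Y)$ and not $I_F(X|\emptyset|Y)$.

## 4. Possibilistic independence concepts

### 4.1. The equality and inclusion operators

The concept H1 requires $\pi_h(\cdot|z)=\pi_h(\cdot|yz)$ for all $y,z$, and H2 requires $\pi_h(\cdot|z)\le\pi_h(\cdot|yz)$. By [4, Proposition 5], H2 is equivalent to $\pi(xyz)=\pi(xz)\wedge\pi(yz)$. Both concepts are instances of the next proposition, in which the comparison may depend arbitrarily on the variables and their domains.

**Proposition 1.** *Let $\lhd$ be a reflexive relation between possibility distributions on the same domain, such that $\mu\lhd\nu$ and $\mu(x)=1$ imply $\nu(x)=1$. Then the following concept is admissible:*

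$$I(X|Z|Y)\iff\pi_h(\cdot|z)\lhd\pi_h(\cdot|yz)\quad\forall y,z.$$

**Proof.** C1 follows from reflexivity. C2 follows because $\pi_h(x|z)=1$ is equivalent to $\pi(xz)=\pi(z)$.

Under the hypothesis of C3, taking maxima gives $\pi(yz^*)=\pi(y)$, $\pi(xz^*)=\pi(x)$ and $\pi(z^*)=1$. Hence $\pi_h(\cdot|yz^*)=\pi_h(\cdot|y)$ and $\pi_h(\cdot|z^*)=\pi_h(\cdot|\emptyset)$. The comparisons required by $I(X|\emptyset|Y)$ are therefore among those given by $I(X|Z|Y)$. □

The proposition remains true for any conditioning operator $f(\pi(xz),\pi(z))\in[0,1]$ such that $f(a,b)=1$ exactly when $a=b$. The arguments for C2 and C3 are unchanged. For C1, if $\pi(xyz)$ does not depend on $x$, both conditionals are identically 1. If it does not depend on $y$, they are computed from the same numbers. This includes Dempster's quotient with the convention $0/0=1$.

### 4.2. Default conditioning

The default conditional $\pi_d(\cdot|z)$ is the marginal of $\pi$ on $X$ if $\pi_h(x|z)\ge\pi(x)$ for all $x$, and is $\pi_h(\cdot|z)$ otherwise. The concept H3 requires $\pi_d(\cdot|yz)=\pi_d(\cdot|z)$ for all $y,z$.

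**Proposition 2.** *The concepts H3 and $I_F$ are admissible.*

**Proof.** We have H1 ⇒ H3 ⇒ H2 by [4, Proposition 9], so H3 satisfies C1 and C2. Under the hypothesis of C3, admissibility of H2 gives $\pi_h(x|y)\ge\pi(x)$ for all $x,y$. Every $\pi_d(\cdot|y)$ is then the marginal on $X$, and so $(X|\emptyset|Y)$ holds for H3.

For $I_F$, condition C1 is trivial, and C2 holds because $I_F$ implies H1. In C3, the function $\pi(xy)=\pi(xyz^*)$ does not depend on one of its two arguments, which is the required conclusion. □

### 4.3. Similarity operators

Given a similarity relation $\simeq$, the concept H4 requires $\pi_h(\cdot|yz)\simeq\pi_h(\cdot|z)$ for all $y,z$. The concept H5 requires the joint distributions $\pi(xyz)$ and $\pi(xz)\wedge\pi(yz)$ to be similar.

The *limit property* says that similar distributions take the value 1 at the same points. By Proposition 1, H4 is admissible for every reflexive $\simeq$ with this property. This includes all the relations of [4, Corollary 1]. An example is *Isoordering*, under which two distributions are similar if they order the points in the same way.

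**Definition 4** (*Scale similarity*). Partition $[0,1]$ into at least two intervals, single points being allowed. The associated *scale similarity* has $\mu\simeq\nu$ if $\mu(x)$ and $\nu(x)$ lie in the same interval for every $x$.

The other two examples in [4] are of this kind. *Resemblance* uses finitely many intervals, and we always assume that there are at least two. *$\alpha_0$-Equality* uses $[0,\alpha_0)$ and the single points of $[\alpha_0,1]$.

**Proposition 3.** *Let $I$ be H4 or H5 with a scale similarity. Every rule that is valid for all admissible concepts is valid for $I$. On $\{0,1\}$-valued distributions, $I$ coincides with H1 or H2, respectively.*

**Proof.** Call $T$ a *threshold set* if it is the union of an interval of the partition not containing 0 and all the intervals above it. Two numbers lie in the same interval exactly when they belong to the same threshold sets.

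For H4, put $\psi_T(a)=1$ if $a\in T$, and $\psi_T(a)=a$ otherwise. This map is non-decreasing, so it commutes with marginalization. By (1),

$$(\psi_T\circ\pi)_h(x|z)=1\iff\big[\pi(xz)\in T\text{ or }\pi(xz)=\pi(z)\big]\iff\pi_h(x|z)\in T.$$

Let $I_1$ be the admissible concept given by the comparison "$\mu$ and $\nu$ take the value 1 at the same points". Then $\pi$ satisfies a statement for $I$ if and only if every $\psi_T\circ\pi$ satisfies it for $I_1$.

Similarly, $\pi$ satisfies a statement for H5 if and only if, for every $T$, the indicator of $\{\pi\in T\}$ satisfies it for H2. In both cases the first assertion follows by applying the rule to each $T$ separately. The second holds because 0 and 1 lie in different intervals. □

In [4, Proposition 12], axioms A1–A5 are obtained for H5 when $\simeq$ is an equivalence relation preserved by marginalization and by combination with the minimum. We call such a relation, given on all finite sets of variables and all finite domains, a *congruence*.

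**Proposition 4.** *If $\simeq$ is a congruence, then H5 either holds for all statements and distributions, or coincides with H5 for a scale similarity. With Isoordering, H5 coincides with H2.*

**Proof.** Take a variable $W$ with domain $\{0,1\}$, and write $a\approx b$ if the distributions $(1,a)$ and $(1,b)$ on $W$ are similar. We claim that, for distributions $\mu\le\nu$ on a set $X$ not containing $W$,

$$\mu\simeq\nu\iff\mu(x)\approx\nu(x)\quad\forall x.\tag{3}$$

Choose $x_0$ with $\mu(x_0)=\nu(x_0)=1$, and let $x\ne x_0$.

*Necessary condition.* Combine $\mu$ and $\nu$ with the indicator of $\{(x_0,0),(x,1)\}$ and marginalize on $W$. This gives $\mu(x)\approx\nu(x)$.

*Sufficient condition.* Combine $(1,\mu(x))$ and $(1,\nu(x))$ with the indicator of the condition "$W=1$ if and only if $X=x$", and marginalize on $X$. We get two similar distributions, equal to $\mu(x)$ and $\nu(x)$ at $x$ and to 1 elsewhere. Taking minima over all $x\ne x_0$ gives $\mu\simeq\nu$.

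All the distributions used here are normalized. Applying (3) to another binary variable shows that $\approx$ does not depend on the choice of $W$. If $a\le c\le b$ and $a\approx b$, combination with $(1,c)$ gives $a\approx c$, so the classes of $\approx$ are intervals. Since $\pi(xyz)\le\pi(xz)\wedge\pi(yz)$, the first assertion follows from (3), according to whether there is one class or more.

Finally, each value of $\pi(xz)\wedge\pi(yz)$ is a value of $\pi(xyz)$. If the two functions induce the same ordering, their ranges have the same finite size, so the ranges are equal. The functions are then equal too. □

We call H5 *non-degenerate* if some statement fails for some distribution.

## 5. The implication problem

We use Minsky's theorem [11] in the following form. The set of deterministic two-counter machines that do not halt, when started with empty counters, is $\Pi^0_1$-complete, that is, complete among the complements of recursively enumerable sets.

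### 5.1. Counter programs

A *program* has three counters with values in the non-negative integers, finitely many states, an initial state $q_0$ and an error state $q_*$. Its instructions have the form $(q,o,q')$, where $o$ is $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$ for a counter $i$. A decrement can be executed only on a positive counter. A zero test can be executed only on an empty counter, and changes no counter. Several instructions may leave the same state.

A configuration $(q,n_1,n_2,n_3)$ is *reachable* if it can be reached from state $q_0$ with some initial values of the counters.

A finite domain must confuse two values of a counter. In the spirit of Trakhtenbrot's theorem [15], we build a program that detects this confusion when a machine runs forever.

**Proposition 5.** *From a two-counter machine $M$ one can compute a program with the following properties.*

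1. *If $M$ halts, no reachable configuration has state $q_*$. Moreover, there is an $N$ such that all counters are below $N$ in every reachable configuration whose state has an outgoing increment or decrement.*
2. *If $M$ does not halt and $0\le m<n$, then $q_*$ can be reached from $(q_0,0,0,0)$ by instructions together with one replacement of the value $n$ of counter 1 by $m$.*

**Proof.** The program begins by testing the three counters for zero. It then simulates $M$ on counters 1 and 2, incrementing counter 3 after each step. After any such increment it may leave the simulation permanently and do the following:

- (a) empty counters 1 and 2;
- (b) repeat $\mathrm{dec}_3,\mathrm{inc}_1,\mathrm{inc}_2$ any number of times;
- (c) repeat $\mathrm{dec}_1,\mathrm{dec}_2$ any number of times;
- (d) execute $\mathrm{zero}_1,\mathrm{dec}_2$ and enter $q_*$.

A change of state without an operation is implemented by $\mathrm{inc}_1,\mathrm{dec}_1$.

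Counters 1 and 2 are equal on entering (d), so $q_*$ is not reachable. If $M$ halts, only finitely many configurations are reachable after the initial tests. This proves 1.

If $M$ does not halt, simulate $n$ steps, perform (a), and perform $n$ rounds of (b). The counters are now $(n,n,0)$. Replace the first by $m$ and perform $m$ rounds of (c). Then (d) succeeds. □

### 5.2. Simulation by relations

Fix $M$ and its program. We use six *data variables* $U_{ie}$, with $i\in\{1,2,3\}$ and $e\in\{0,1\}$, and write $U$ for the set of them. Counter $i$ will be stored alternately in $U_{i0}$ and $U_{i1}$.

A *mode* is a tuple $k=(q,e_1,e_2,e_3)$ consisting of a state and three bits. Put $k_0=(q_0,0,0,0)$, and call $k$ an *error mode* if $q=q_*$. An instruction $(q,o,q')$ and a mode $k$ with state $q$ give a *transition* $r=(k,j,l)$, where $j\in\{1,2,3\}\times\{0,1,2\}$ and $l$ is a mode with state $q'$:

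- for $\mathrm{inc}_i$, we take $j=(i,e_i)$ and change bit $i$;
- for $\mathrm{dec}_i$, we take $j=(i,1-e_i)$ and change bit $i$;
- for $\mathrm{zero}_i$, there is a transition only if $e_i=0$; we take $j=(i,2)$ and keep all bits.

Besides $U$, there are two variables $G,S$ and the following *flag variables*: $P_k$ and $Q_k$ for each mode, $E_r$ for each transition, and nine variables $F_j$, which form a set $F$.

Some flags $L$ have a *scope* $U^L\subset U$. It is $\{U_{i0},U_{i1}\}$ for $F_{i0}$ and $F_{i1}$, it is $\{U_{i0}\}$ for $F_{i2}$, and it is $\{U_{1e_1},U_{2e_2},U_{3e_3}\}$ for $P_k$. The flags $F_j$ will describe successor and zero, and $P_k$ will describe reachability.

Let $\Sigma$ consist of the following statements, for all $i$, all $e\in\{0,1\}$, all modes $k$ and all transitions $r=(k,j,l)$:

$$(U_{ie}\,|\,\emptyset\,|\,S\,(U\setminus\{U_{ie}\})),\tag{4}$$

$$(U\setminus U^L\,|\,\emptyset\,|\,L\,S\,U^L)\quad\text{for each flag $L$ with a scope},\tag{5}$$

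$$(F_{ie}\,|\,\emptyset\,|\,S\,U_{ie}),\qquad(F_{i2}\,|\,\emptyset\,|\,S),\qquad(P_{k_0}\,|\,\emptyset\,|\,SU),\tag{6}$$

$$(Q_k\,|\,P_k\,|\,SU),\tag{7}$$

$$(E_r\,|\,Q_k\,|\,F),\tag{8}$$

$$(E_r\,|\,SU\,|\,F_j),\tag{9}$$

$$(P_l\,|\,E_rF_j\,|\,F\setminus\{F_j\}),\tag{10}$$

$$(G\,|\,F\,|\,P_k),\qquad(G\,|\,P_k\,|\,S)\quad\text{for error modes $k$ only}.\tag{11}$$

Each statement involves at most 11 variables.

The next proof generates tuples in the manner of the chase [1]. Passing sets of compatible values along a chain of dependencies is an idea of Sagiv and Walecka [13].

**Proposition 6.** *If $M$ does not halt, every finite relation that satisfies $\Sigma$ also satisfies $(G|\emptyset|S)$.*

**Proof.** The empty relation is a trivial case. Otherwise, delete from the domains all values that do not occur. Let $g$ and $s$ be values of $G$ and $S$; we must show that $gs$ occurs. Fix a tuple $t$ of the relation that contains $g$, and let $\varphi=(\varphi_j)$ be its restriction to $F$. By (4), the data values accompanying $s$ can be changed one at a time, so $su$ occurs for every $u\in D_U$.

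Say that $F_j$ *holds at $u$* if $\varphi_jsu$ occurs. Say that $P_k$ *holds at $u$* if there is a value $v$ of $P_k$ such that both $vsu$ and $v\varphi$ occur. By (5), each of these properties depends only on the restriction of $u$ to the scope of the flag.

*Step 1: if $r=(k,j,l)$ is a transition and $P_k,F_j$ hold at $u$, then $P_l$ holds at $u$.*

- Let $v$ witness that $P_k$ holds. Choose a value $v'$ of $Q_k$ such that $v'v\varphi$ occurs. Since $v'v$ and $vsu$ occur, (7) shows that $v'su$ occurs.
- Choose a value $w$ of $E_r$ such that $wv'su$ occurs. Since $wv'$ and $v'\varphi$ occur, (8) shows that $w\varphi$ occurs.
- Since $wsu$ and $\varphi_jsu$ occur, (9) shows that $w\varphi_jsu$ occurs.
- Choose a value $w'$ of $P_l$ such that $w'w\varphi_jsu$ occurs. Since $w'w\varphi_j$ and $w\varphi$ occur, (10) shows that $w'\varphi$ occurs.

Thus $w'$ witnesses that $P_l$ holds at $u$.

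*Step 2: coding the integers.* By the second statement in (6), $\varphi_{i2}s$ occurs. Hence there is a value $a^i_0$ of $U_{i0}$ such that $F_{i2}$ holds whenever $u_{i0}=a^i_0$.

Suppose that $a^i_n$ is a value of $U_{ie}$, where $e=n\bmod2$. By the first statement in (6), $\varphi_{ie}s\,a^i_n$ occurs. We can therefore choose a value $a^i_{n+1}$ of $U_{i,1-e}$ such that $F_{ie}$ holds whenever $u_{ie}=a^i_n$ and $u_{i,1-e}=a^i_{n+1}$.

The domain of $U_{10}$ is finite, so there are even integers $m<n$ with $a^1_m=a^1_n$.

*Step 3: following a run.* For a configuration $(q,n_1,n_2,n_3)$, put $e_i=n_i\bmod2$ and $k=(q,e_1,e_2,e_3)$. Call the configuration *represented* if $P_k$ holds whenever $u_{ie_i}=a^i_{n_i}$ for $i=1,2,3$. The configuration $(q_0,0,0,0)$ is represented: by the third statement in (6), the value of $P_{k_0}$ in $t$ is a witness at every $u$.

Executing an instruction preserves representation. For $\mathrm{inc}_i$, choose $u$ as above with $u_{i,1-e_i}=a^i_{n_i+1}$. For $\mathrm{dec}_i$, choose $u_{i,1-e_i}=a^i_{n_i-1}$. For $\mathrm{zero}_i$, we have $n_i=0$ and no further choice is needed. In each case the flag $F_j$ of the corresponding transition holds at $u$ by Step 2, and Step 1 applies.

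Replacing $n$ by $m$ in counter 1 also preserves representation, because it changes neither the mode nor the coding value. By Proposition 5, a configuration with state $q_*$ is represented.

Hence, for some error mode $k$, there is a value $v$ of $P_k$ such that $vs$ and $v\varphi$ occur. As $g\varphi$ occurs, the first statement in (11) shows that $gv$ occurs. The second then shows that $gs$ occurs. □

In the halting case we obtain more than the converse: the counterexample satisfies $\Sigma$ strongly. This is what allows us to treat concepts stricter than H2.

**Proposition 7.** *If $M$ halts, there is a finite relation that strongly satisfies $\Sigma$, in which $G,S$ have domain $\{0,1\}$, and whose projection on $GS$ is defined by $G\le S$.*

**Proof.** Take $N$ from Proposition 5. Give the data variables the domain $\{0,\dots,N\}$, and all other variables the domain $\{0,1\}$. For each flag $L$, define $\theta_L:D_U\to\{0,1\}$ as follows:

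- for $e=0,1$, $\theta_{F_{ie}}(u)=1$ if and only if $u_{i,1-e}=\min(u_{ie}+1,N)$;
- $\theta_{F_{i2}}(u)=1$ if and only if $u_{i0}=0$;
- $\theta_{P_k}(u)=1$ if and only if $(q,u_{1e_1},u_{2e_2},u_{3e_3})$ is reachable, where $k=(q,e_1,e_2,e_3)$;
- $\theta_{Q_k}=\theta_{P_k}$, and $\theta_{E_r}=(1-\theta_{F_j})\vee\theta_{P_l}$ for $r=(k,j,l)$.

Every transition satisfies $\theta_{P_k}\wedge\theta_{F_j}\le\theta_{P_l}$. For a zero test this is immediate. Otherwise, $\theta_{P_k}(u)=1$ gives $u_{ie_i}<N$, and then $\theta_{F_j}(u)=1$ forces $u_{i,1-e_i}=u_{ie_i}\pm1$, with the sign of the instruction. Consequently,

$$\theta_{P_k}\le\theta_{E_r},\qquad\theta_{E_r}\wedge\theta_{F_j}\le\theta_{P_l},\qquad\theta_{E_r}\vee\theta_{F_j}=1.\tag{12}$$

Write $\bar\theta_L=S\vee\theta_L(U)$ and $\Phi=\min_jF_j$. Let $R$ consist of the tuples such that:

- **R1.** $L\le\bar\theta_L$ for every flag $L$.
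- **R2.** $Q_k\le P_k$ for every mode, and $Q_k\le E_r$ and $E_r\wedge F_j\le P_l$ for every transition $r=(k,j,l)$.
- **R3.** $G\le\Phi\le L$ for every flag $L$.

The following table describes six kinds of projection of $R$. In rows 3–5, $r=(k,j,l)$.

| Row | Variables | Projection | Completion |
|---|---|---|---|
| 1 | $LSU$, where $L$ is $F_j$ or $P_k$ | $L\le\bar\theta_L$ | none |
| 2 | $Q_kP_kSU$ | $Q_k\le P_k\le\bar\theta_{P_k}$ | $E_r=Q_k$ for all $r$ leaving $k$ |
| 3 | $E_rF_jSU$ | $E_r\le\bar\theta_{E_r}$, $F_j\le\bar\theta_{F_j}$ | $P_l=E_r\wedge F_j$ |
| 4 | $E_rQ_kF$ | $\Phi\le Q_k\le E_r$ | all $P$-flags and all other $E$-flags are 1 |
| 5 | $P_lE_rF$ | $\Phi\le E_r$, $E_r\wedge F_j\le P_l$ | none |
| 6 | $GP_kF$ | $G\le\Phi\le P_k$ | none |

The conditions in the third column are necessary by R1–R3. To see that they are sufficient, extend a given assignment as in the last column, and give the value 0 to every flag, and to $G$, if still unassigned.

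In rows 1–3, at most one $F_j$ equals 1. So $\Phi=0$ and R3 holds, R2 holds by the choice of completion, and R1 follows from (12). In rows 4–6, take $S=1$ and any value of $U$, which makes R1 vacuous. If $\Phi=0$, the stated completion satisfies R2 and R3. If $\Phi=1$, give every flag the value 1 instead.

We now exhibit a free side for each statement of $\Sigma$.

- *Statements (4) and (5).* By row 1, the projection on $SU$ is full, and $\theta_L$ depends only on $U^L$. So the left side is free.
- *Statements (6).* These projections are full by row 1. Indeed, each value of $U_{ie}$ extends to a $u$ with $\theta_{F_{ie}}(u)=1$, the function $\theta_{F_{i2}}$ takes the value 1, and $\theta_{P_{k_0}}\equiv1$.
- *Statement (7).* By row 2, $SU$ is free at $P_k=0$, and $Q_k$ is free at $P_k=1$.
- *Statement (8).* By row 4, $E_r$ is free at $Q_k=0$, and $F$ is free at $Q_k=1$.
- *Statement (9).* By (12), at each value of $SU$ one of the two bounds in row 3 equals 1. The corresponding flag is free.
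- *Statement (10).* By row 5, $F\setminus\{F_j\}$ is free at $E_r=F_j=1$. At the other three values, $P_l$ is free.
- *First statement of (11).* By row 6, $G$ is free when $\Phi=1$, and $P_k$ is free when $\Phi=0$.

It remains to consider $GP_kS$ for an error mode $k$. Here $\theta_{P_k}\equiv0$, so R1 and R3 give $G\le P_k\le S$. The assignments $(0,0,0)$, $(0,0,1)$ and $(0,1,1)$ occur by the completion of row 1. The assignment $(1,1,1)$ occurs with all flags equal to 1. Thus $S$ is free at $P_k=0$, and $G$ is free at $P_k=1$. This proves the second statement of (11), and shows that the projection on $GS$ is $G\le S$. □

### 5.3. From relations to possibility distributions

For an admissible concept, premises can be used through C2, which concerns only the best values in each context. The conclusion, however, may depend on all the possibility degrees. We bridge this gap with two copies of the construction and condition C3.

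Let $\Sigma'$ be a copy of $\Sigma$ in which every variable except $S$ is replaced by a new one, with $G'$ in place of $G$. Let $A,B$ be two further variables. The rule $\rho(M)$ has conclusion $(A|\emptyset|B)$ and the following premises:

$$(X\,|\,ZAB\,|\,Y)\quad\text{for each }(X|Z|Y)\in\Sigma\cup\Sigma'\cup\{(G|S|G')\},\tag{13}$$

$$(G|\emptyset|AB),\qquad(G'|\emptyset|AB),\qquad(S|\emptyset|AB),\tag{14}$$

$$(A\,|\,GG'S\,|\,B).\tag{15}$$

This rule is computable from $M$, and each of its statements involves at most 13 variables.

**Theorem 1.**

1. *If $M$ does not halt, $\rho(M)$ is valid for every admissible concept.*
2. *If $M$ halts, then for every $\lambda\in[0,1)$ there is a $\{\lambda,1\}$-valued distribution that satisfies all premises of $\rho(M)$ for $I_F$ and violates its conclusion for $I_W$. This distribution refutes $\rho(M)$ for every admissible concept.*

**Proof.** (1) Let $\pi$ satisfy the premises for an admissible concept $I$. By C2, it satisfies them for $I_W$. For values $a,b$ of $A,B$, define a non-empty relation on the remaining variables by

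$$R_{ab}=\{t:\pi(tab)=\pi(ab)\}.$$

An assignment $w$ occurs in $R_{ab}$ exactly when $\pi(wab)=\pi(ab)$.

Consider a premise $(X|ZAB|Y)$ from (13), and suppose that $xz$ and $yz$ occur in $R_{ab}$. Then $\pi(xzab)=\pi(zab)=\pi(ab)$. By (2), $\pi(xyzab)=\pi(yzab)=\pi(ab)$, so $xyz$ occurs. Thus $R_{ab}$ satisfies $\Sigma$, $\Sigma'$ and $(G|S|G')$. By Proposition 6, applied to its projections on the two copies, it also satisfies $(G|\emptyset|S)$ and $(G'|\emptyset|S)$.

Choose values $g,g',s$ of marginal possibility 1; this choice does not depend on $a,b$. By (14) and (2), each of these values occurs in every $R_{ab}$. Hence $gs$ and $g's$ occur, and therefore $gg's$ occurs. In other words,

$$\pi(ab\,gg's)=\pi(ab)\qquad\forall a,b.$$

Now (15) and C3 give $I(A|\emptyset|B)$.

(2) Strong satisfaction is unaffected by exchanging the two values of a binary variable. So, for each $c\in\{0,1\}$, Proposition 7 provides two relations:

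- one strongly satisfies $\Sigma$, and its projection on $GS$ is defined by $S=0\Rightarrow G=c$;
- the other strongly satisfies $\Sigma'$, and its projection on $G'S$ is defined by $S=1\Rightarrow G'=c$.

Let $J_c$ be their join along $S$. Both values of $S$ occur in both relations, so each of them is a projection of $J_c$. Hence $J_c$ strongly satisfies $\Sigma\cup\Sigma'$.

Put $\gamma=G$ if $S=0$, and $\gamma=G'$ if $S=1$. The projection of $J_c$ on $GG'S$ is defined by $\gamma=c$. It strongly satisfies $(G|S|G')$, and each of $G,G',S$ takes both values in it.

Give $A,B$ the domain $\{0,1\}$, and define a relation $R^+$ by its four sections:

| $(a,b)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| Section | all tuples | $J_0$ | $J_1$ | empty |

The full and empty relations strongly satisfy every statement, so $R^+$ strongly satisfies (13). In (14) the left side is free, since it takes both values in every non-empty section.

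For (15), fix a value of $GG'S$. If $\gamma=0$, the compatible pairs $(a,b)$ are $(0,0)$ and $(1,0)$, so $A$ is free. If $\gamma=1$, they are $(0,0)$ and $(0,1)$, so $B$ is free.

Let $\pi$ equal 1 on $R^+$ and $\lambda$ elsewhere. It satisfies all the premises for $I_F$. On the other hand, $\pi(A=1)=\pi(B=1)=1$ and $\pi(A=1,B=1)=\lambda$, so $I_W(A|\emptyset|B)$ fails. The last assertion follows from C1 and C2. □

### 5.4. Application to axiomatizations

Let $\mathcal C$ consist of all admissible concepts, together with H4 and H5 for all scale similarities.

**Corollary 1.** *For every concept in $\mathcal C$, the set of valid rules is $\Pi^0_1$-hard, and hence is neither decidable nor recursively enumerable. This holds even for rules with at most 13 variables in each statement. In particular, it holds for:*

- *H1, H2, H3 and Fonck's concept;*
- *H4 with any reflexive similarity having the limit property, or with any scale similarity;*
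- *H5 with Isoordering, with any scale similarity, or with any congruence for which it is non-degenerate.*

*For admissible concepts, it also holds when only strictly positive distributions are allowed.*

**Proof.** By Theorem 1 with $\lambda=0$ and Proposition 3, $\rho(M)$ is valid for a concept in $\mathcal C$ exactly when $M$ does not halt. The listed concepts belong to $\mathcal C$ by Propositions 1, 2 and 4. For strictly positive distributions, take $\lambda=1/2$. □

**Corollary 2.** *The implication problem is $\Pi^0_1$-complete for H1, H2, H3 and Fonck's concept, and for H4 and H5 with Isoordering, $\alpha_0$-Equality, or Resemblance with at least two intervals.*

**Proof.** For these concepts, the truth of a statement depends only on the ordering, including ties, of the values of $\pi$, the numbers 0 and 1, and finitely many fixed thresholds. For given domains there are finitely many such orderings, and they can be listed. Searching through all finite domains therefore enumerates the invalid rules. Hardness is Corollary 1. □

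A calculus is *effective* if the rules it proves are recursively enumerable. Any finite list of axiom schemes in the style of A1–A6 gives an effective calculus.

**Corollary 3.** *An effective calculus that is sound for at least one concept in $\mathcal C$ fails to prove infinitely many rules that are valid for every concept in $\mathcal C$.*

**Proof.** By soundness, the calculus proves no rule $\rho(M)$ with $M$ halting. If it missed only finitely many rules $\rho(M)$ with $M$ non-halting, we could add them and enumerate the non-halting machines. This is impossible, and all these rules are valid throughout $\mathcal C$. □

The table compares the known sound axioms with the results obtained here. The undecidability of H2 already follows from [7].

| Concept | Axioms established in [4,5] | Set of all valid rules |
|---|---|---|
| Fonck's concept | A1–A6 | $\Pi^0_1$-complete |
| H1 | A1, A3–A6 | $\Pi^0_1$-complete |
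| H2 | A1–A5 | $\Pi^0_1$-complete |
| H3 | A1, A3–A5; A6 for positive distributions | $\Pi^0_1$-complete |
| H4, the three operators of Corollary 2 | A1, A3–A6 | $\Pi^0_1$-complete |
| H4, any equivalence as in [4, Corollary 1] | A1, A3–A6 | $\Pi^0_1$-hard |
| H5, non-degenerate, with any congruence | A1–A5 | $\Pi^0_1$-hard |

## 6. Concluding remarks

The choice of a comparison criterion affects which graphoid axioms hold. Within the class studied here, however, no choice leads to a complete effective calculus. Even Fonck's restrictive concept has an undecidable implication problem, and two possibility degrees suffice for the counterexamples.

None of the three conditions of admissibility can simply be dropped. Without C1 we could declare every statement false, and without C2 we could declare every statement true.

To see that C3 is needed, consider a product of strictly positive, non-constant distributions on single variables. It satisfies every statement for $I_W$, and satisfies for $I_F$ only the statements with an empty side. Choose a different such product for each finite set of variables and each set $\Delta$ of statements on it, and enlarge $I_F$ by $\Delta$ at that distribution. The resulting concept satisfies C1 and C2. A rule is valid for it exactly when its conclusion is a premise or has an empty side, which is decidable.

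We have not classified all the similarities with the maximum and Sandwich properties of [4, Corollary 2]. They are covered when they have the limit property or are scale similarities. Some restriction is needed, since the relation that makes all distributions similar has both properties. Our reduction also uses unboundedly many variables and unbounded domain sizes. If the domain sizes are given, the search in Corollary 2 decides implication for the concepts listed there.
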